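\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{p^*}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\up}{\underline{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Limit Beliefs of Non-Bayesian Learners\\ in Misspecified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bervoets, Faure and Renou show that a conservative agent learns the best mixture of her candidate processes if her updating weights satisfy $\sum_n\gamma_n=\infty$ and $\sum_n e^{-c/\gamma_n}<\infty$ for all $c>0$. We remove the second condition. Let $\kappa$ be the infimum of the $c$ for which that series converges. In every finite model, the agent's long-run loss relative to the best mixture is at most $\kappa$, and this bound is sharp. For generic models and weights that decrease to zero with $\kappa>0$, we determine the limit set of beliefs exactly. We also give a necessary and sufficient condition for convergence.
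\end{abstract}

\section{Introduction}\label{sec:intro}

People often revise their beliefs by less than Bayes' rule prescribes, and the shortfall grows with the amount of evidence \citep{PE66,Ben19}. An agent whose model is wrong can gain from this conservatism. We ask how conservative she must be for the gain to persist, and where her beliefs go when they fail to converge.

\medskip

We work in the framework of \citet{BFR}, henceforth BFR. An agent observes i.i.d.\ data and entertains finitely many candidate processes, possibly all false. She updates by the rule
\[
(\text{belief at } n)=(1-\gamma_n)\times(\text{belief at } n-1)+\gamma_n\times(\text{Bayesian update at } n).
\]
The main theorem of BFR says that her predictions converge almost surely to the mixture of candidates closest to the truth in Kullback--Leibler divergence. It assumes that $\sum_n\gamma_n=\infty$ and that the number
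\begin{equation}\label{eq:kappa}
\kappa:=\inf\Big\{c>0:\ \sum_n e^{-c/\gamma_n}<\infty\Big\}\in[0,\infty]
\end{equation}
is zero. Weights $\gamma_n\sim c/\log n$ have $\kappa=c$, so the theorem does not cover them, however small $c$ is.

\medskip

Our two main results extend the theorem to all values of $\kappa$. Call the agent's \emph{loss} the divergence of her prediction from the truth, minus that of the best mixture. Theorem~\ref{th:bound} states that the limit superior of the loss is almost surely at most $\kappa$. The bound does not depend on the number of candidates, on their likelihood ratios, or on the true process. It is sharp, and the case $\kappa=0$ is the theorem of BFR. Theorem~\ref{th:limitset} identifies the limit set when $\kappa>0$, for generic models and weights that decrease to zero. This set is deterministic and independent of the prior. It lies in one face of the simplex, expands with $\kappa$, and fills that face when $\kappa=\infty$.

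\medskip

The intuition is that an agent with weight $\gamma$ responds mostly to a recent stretch of data, whose length is of order $1/\gamma$. A misleading stretch of that length has probability roughly $e^{-I/\gamma}$, where $I$ measures how atypical it is. Stretches with $I<\kappa$ keep recurring, and those with $I>\kappa$ eventually stop. The limit set consists of the beliefs that recurring stretches can produce.

\medskip

Mathematically, the difficulty is that beliefs no longer track the mean differential equation when $\kappa>0$, so the method of BFR is unavailable. We use the divergence between the current belief and the set of optimal beliefs. Its increments satisfy an exponential inequality whose constant is the same in every model. This gives Theorem~\ref{th:bound}. It also controls the process near the boundary of the simplex, which is what a large-deviations proof of Theorem~\ref{th:limitset} requires.

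\medskip

In the second part of the paper, we return to exact convergence. Theorem~\ref{th:iff} gives a necessary and sufficient condition for the conclusion of BFR, for every model and without monotonicity. The condition is strictly weaker than $\kappa=0$. We also show that $\kappa=0$ is no longer sufficient when the weights may depend on past observations.

\medskip

For an illustration, suppose that a coin is fair and that the agent believes its bias to be $1/4$, $1/3$ or $3/4$. A Bayesian settles on $1/3$ and has loss $\frac12\log\frac98\approx0.059$. With $\gamma_n=0.05/\log(n+1)$, the conservative agent's predictions never converge. Yet from some date on, they are strictly better than the Bayesian's in every period. With $\gamma_n=1/\sqrt{\log(n+2)}$, she still discards the bias $1/4$, but every prediction between $1/3$ and $3/4$ is a limit point.

\medskip

Apart from BFR, the closest work is in statistics, where the rule is called predictive recursion. \citet{MT09} prove convergence to the best mixture on more general spaces, for square-summable weights. We also draw on the large-deviations theory of \citet{FW12}. Section~\ref{sec:lit} discusses these connections.

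\section{The Problem}\label{sec:model}

The sets $X$ and $\Theta$ are finite, with $|X|\ge2$. The observations $x_1,x_2,\dots$ are i.i.d.\ with law $p^*\in\Delta(X)$, and $\F_n:=\sigma(x_1,\dots,x_n)$. The agent's model is $\mathcal P=\{p_\theta:\theta\in\Theta\}\subset\Delta(X)$. As in BFR, $p^*$ and all $p_\theta$ have full support. We put $\up:=\min_{\theta,x}p_\theta(x)$.

A belief $q\in\bS:=\Delta(\Theta)$ induces the prediction $p_q:=\sum_\theta q_\theta p_\theta$. Its Bayesian update after observing $x$ is $B_\theta(q,x):=q_\theta p_\theta(x)/p_q(x)$. The prior $q_0$ has full support, and
\begin{equation}\label{CBay}\tag{C-Bay}
q_n=(1-\gamma_n)q_{n-1}+\gamma_nB(q_{n-1},x_n).
\end{equation}
The weights lie in $(0,1]$ and are deterministic, except in Section~\ref{sec:random}. Throughout, we assume\footnote{Without (i), log-beliefs move by a bounded amount and the prior is never forgotten. If the weights vanish, finitely many weights above one are harmless as long as beliefs stay in the interior of $\bS$: restart the process after the last of them.}
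\[
\text{(i)}\qquad \tau_n:=\gamma_1+\dots+\gamma_n\longrightarrow\infty .
\]
We write $\LL$ for the random set of limit points of $(q_n)_n$.

\medskip

Predictions are evaluated by the (negative) cross-entropy $V(q):=\Es[\log p_q]$. Let $V^*$ be its maximum on $\bS$, so that the loss is $V^*-V(q)$. Let $C^*$ be the set of maximizers, which BFR denote by $C_{k^*}$. By strict concavity of the logarithm, all maximizers induce the same prediction $\bar p$. Thus $C^*$ is the polytope $\{q\in\bS:p_q=\bar p\}$. The Kuhn--Tucker conditions read
\begin{equation}\label{eq:KT}
f_\theta:=\Es[p_\theta/\bar p]\le1,\quad\text{with equality if $c_\theta>0$ for some $c\in C^*$.}
\end{equation}

Two results serve as benchmarks. Under Bayesian updating, beliefs concentrate on the maximizers of $\theta\mapsto V(\delta_\theta)$ \citep{Berk66}. Theorem~1 of BFR states that $\LL\subseteq C^*$ almost surely under (i) and
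\[
\text{(ii)}\qquad\sum_ne^{-c/\gamma_n}<\infty\quad\text{for all }c>0 .
\]

\section{Underreaction and Limit Beliefs}\label{sec:main}

This section presents our main results. We drop condition (ii) and measure its failure by the number $\kappa$ in \eqref{eq:kappa}. For nonincreasing weights, $\kappa=\limsup_n\gamma_n\log n$.\footnote{If the series in \eqref{eq:kappa} converges and its terms decrease, then $ne^{-c/\gamma_n}$ is bounded, so $\limsup_n\gamma_n\log n\le c$. If $\gamma_n\log n\le c'<c$ eventually, then its terms are eventually at most $n^{-c/c'}$.} We measure how far a belief is from $C^*$ by
\[
D(q):=\min_{c\in C^*}\KL(c\|q),\qquad \KL(c\|q):=\sum_\theta c_\theta\log\frac{c_\theta}{q_\theta}.
\]
Since $\KL$ is lower semicontinuous and $C^*$ is compact, the minimum is attained and $D$ is lower semicontinuous.

\begin{theorem}\label{th:bound}
\emph{(a)} For every $p^*$, $\mathcal P$ and $q_0$, with probability one,
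\[
\limsup_{n\to\infty}\,\big[V^*-V(q_n)\big]\ \le\ \limsup_{n\to\infty}D(q_n)\ \le\ \kappa .
\]
\emph{(b)} Let the weights be nonincreasing with $0<\kappa<\infty$, and let $\eps>0$. There is a problem with $|X|=|\Theta|=2$ in which $\limsup_n[V^*-V(q_n)]\ge\kappa-\eps$ with probability one.
\end{theorem}

Part (a) needs neither monotone weights nor an identified model. When $\kappa=0$, it gives $\LL\subseteq C^*$. Together with Berk's theorem, it shows that the agent can outperform a Bayesian without converging.

\begin{corollary}
Suppose that $\theta^*$ is the unique maximizer of $V(\delta_\theta)$ and that $\kappa<V^*-V(\delta_{\theta^*})$. Almost surely, the agent's loss is strictly below a Bayesian's in all but finitely many periods.
\end{corollary}

The proof of Theorem~\ref{th:bound} rests on two observations. First, up to a term of order $\gamma_n^2$, the change in $\KL(c\|q_n)$ is the same for all $c\in C^*$. It equals $\gamma_ny(q_{n-1},x_n)$, where
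\[
y(q,x):=1-\frac{\bar p(x)}{p_q(x)} .
\]
Second, the inequality $e^{1-r}\le1/r$ and \eqref{eq:KT} give
\begin{equation}\label{eq:key}
\Es\big[e^{y(q,\cdot)}\big]\le\Es[p_q/\bar p]=\sum_\theta q_\theta f_\theta\le1 .
\end{equation}
We assign each rise of $D$ to the period $j$ with the largest weight during that rise. By \eqref{eq:key}, a rise of size $b$ is assigned to $j$ with probability $O(e^{-b/\gamma_j})$, and this is summable when $b>\kappa$.

\medskip

To describe $\LL$ exactly, we must know which candidates survive. Let $\chi_\theta:=\Es[(p_\theta/\bar p-1)^2]$.

\begin{definition}\label{def:regular}
The problem $(p^*,\mathcal P)$ is \emph{regular} if some $q^*\in C^*$, with support $A$, has the following properties. The vectors $(p_a)_{a\in A}$ are linearly independent, and each $\theta\notin A$ satisfies one of:
\begin{itemize}
\item[(R1)] $f_\theta<1$;
\item[(R2)] $p_\theta=\sum_{a\in A}\beta_{\theta a}p_a$ for some real numbers $\beta_{\theta a}$, and $\chi_\theta>\sum_{a\in A}\beta_{\theta a}\chi_a$.
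\end{itemize}
\end{definition}

Regularity allows $C^*$ to be a continuum and to lie on the boundary of $\bS$. The point $q^*$ is the unique minimizer of $\sum_\theta c_\theta\chi_\theta$ over $C^*$; see \eqref{eq:identity} below.

\begin{proposition}\label{prop:generic}
Lebesgue-almost every $(p^*,(p_\theta)_\theta)$ is regular.
\end{proposition}

A \emph{control} is a measurable map $\nu:[0,T]\to\Delta(X)$ with $0<T<\infty$. It describes the local frequencies of the observations along a stretch of data. Its effect on beliefs and its \emph{cost} are
\begin{equation}\label{eq:ode}
\dot z_t=H(z_t,\nu_t):=\sum_x\nu_t(x)B(z_t,x)-z_t,\qquad I(\nu):=\int_0^T\KL(\nu_t\|p^*)\,dt .
\end{equation}
The equation has a unique solution from each $z_0\in\bS$, and the support of $z_t$ is constant. For $q$ in the face $\Delta(A)$, define the \emph{quasi-potential}
\[
W(q):=\inf\{I(\nu):\ \nu\text{ steers }z_0=q^*\text{ to }z_T=q\},\qquad\inf\emptyset:=\infty .
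\]

\begin{theorem}\label{th:limitset}
Let the problem be regular. Let the weights be nonincreasing and tend to zero, with $\kappa\in(0,\infty]$. For every $q_0$, with probability one,
\[
\LL=\{q\in\Delta(A):\ W(q)\le\kappa\}.
\]
In particular, $\LL=\Delta(A)$ when $\kappa=\infty$.
\end{theorem}

The next result describes these sets. Note that $D(q)=\KL(q^*\|q)$ on $\Delta(A)$, because $q^*$ is the only element of $C^*$ supported in $A$.

\begin{proposition}\label{prop:W}
Let the problem be regular.
\begin{itemize}
\item[\emph{(a)}] $D\le W\le4D/\up^2$ on $\Delta(A)$.
\item[\emph{(b)}] $W(q)=(1+o(1))\sum_{a\in A}(q_a-q^*_a)^2/q^*_a$ as $q\to q^*$ in $\Delta(A)$.
\item[\emph{(c)}] If $|A|=2$, identify $\Delta(A)$ with $[0,1]$. For $z\in(0,1)\setminus\{q^*\}$, the equation $\Es[e^{\alpha(B(z,\cdot)-z)}]=1$ has a unique nonzero root $\alpha(z)$, and $W(q)=\int_{q^*}^q\alpha(z)\,dz$ on $(0,1)$.
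\end{itemize}
\end{proposition}

By (a), when $0<\kappa<\infty$ the limit set is a neighborhood of $q^*$ in $\Delta(A)$ that avoids the relative boundary. Candidates in $A$ keep a probability bounded away from zero, and all others are discarded. By (b), for small $\kappa$ the limit set is close to the ellipsoid $\sum_a(q_a-q_a^*)^2/q_a^*\le\kappa$. To first order, it depends on the model only through $q^*$.

\begin{example}\label{ex:coin}
The coin in the introduction is Example~3 of BFR. The set $C^*$ is the segment from $(\frac12,0,\frac12)$ to $(0,\frac35,\frac25)$, and $(\chi_1,\chi_2,\chi_3)=(\frac14,\frac19,\frac14)$. We have $p_1=\frac65p_2-\frac15p_3$ and $\chi_1>\frac65\chi_2-\frac15\chi_3=\frac1{12}$. So the problem is regular, with $q^*=(0,\frac35,\frac25)$ and $A=\{2,3\}$. Under the assumptions of Theorem~\ref{th:limitset}, the limit set is an interval of the edge $\Delta(\{2,3\})$, and it meets $C^*$ only at $q^*$. For finite $\kappa$, its endpoints solve $\int_{q^*}^q\alpha(z)\,dz=\kappa$.
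\end{example}

The example shows why large deviations alone do not prove Theorem~\ref{th:limitset}. Every point of $C^*$ is a rest point of the mean dynamics, and the first candidate is eliminated only by terms of order $\gamma_n^2$. We must show that this slow elimination survives the recurring excursions, whose size in terms of $D$ is unbounded when $\kappa=\infty$.

\section{Discussion}

\subsection{Non-Monotone Weights}

The number $\kappa$ does not depend on the order of the weights, but convergence does. Group the periods into blocks $J_k:=\{n:k-1<\tau_n\le k\}$. Each block is nonempty and has total weight less than $2$. Define
\[
N_k(\eps):=\inf\Big\{\sum_{n\in J_k}u_n^2:\ u\in[0,1]^{J_k},\ \sum_{n\in J_k}\gamma_nu_n\ge\eps\Big\}\in(0,\infty].
\]
Here $u_n$ represents a distortion of the law of $x_n$, and $N_k(\eps)$ is the least cost of distorting the weighted data in block $k$ by $\eps$. Consider the condition
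\[
\text{(ii$^*$)}\qquad\sum_ke^{-N_k(\eps)}<\infty\quad\text{for all }\eps>0 .
\]

\begin{theorem}\label{th:iff}
Fix any $p^*$, $\mathcal P$ and $q_0$. If $\bar p\in\mathcal P$ or \emph{(ii$^*$)} holds, then $\PP(\LL\subseteq C^*)=1$. Otherwise, $\PP(\LL\subseteq C^*)=0$.
\end{theorem}

Thus, (ii$^*$) is the exact condition whenever some mixture strictly improves on every candidate. Applying Theorems~\ref{th:bound} and~\ref{th:iff} to any such problem shows that (ii) implies (ii$^*$). The converse fails.

\begin{example}
Let $\gamma_n=1/n$, except that $\gamma_{2^j}=1/\log\log(j+16)$ for $j\ge1$. Then $\kappa=\infty$. The weights between two exceptional periods sum to at least $1/3$, so a block contains boundedly many such periods. For large $k$, their total weight is below $\eps/2$. Since $n\ge k$ on $J_k$, the Cauchy--Schwarz inequality gives
\[
N_k(\eps)\ge\frac{\eps^2}{4\sum_{n\ge k}n^{-2}}\ge\frac{\eps^2(k-1)}4 .
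\]
Hence (ii$^*$) holds and $\LL\subseteq C^*$ almost surely. If the same weights are used in decreasing order in a regular problem, Theorem~\ref{th:limitset} gives $\LL=\Delta(A)$.
\end{example}

\subsection{Random Weights}\label{sec:random}

Now let the weights be \emph{predictable}: $\gamma_n\in(0,1]$ is $\F_{n-1}$-measurable. We require (i) almost surely. A remark in Section~4.1 of BFR states that their theorem extends to predictable weights when (i) and (ii) hold in expectation. Part (b) below shows that this is not enough, and part (a) gives a substitute. Their theorem for deterministic weights is unaffected.

\begin{proposition}\label{prop:random}
\emph{(a)} For predictable weights, $\limsup_nD(q_n)\le\limsup_n\gamma_n\log n$ almost surely.

\emph{(b)} Let $\Theta=\{1,2\}$ and $\bar p\notin\mathcal P$. There are predictable weights satisfying \emph{(i)} almost surely, with $\E\sum_ne^{-c/\gamma_n}<\infty$ for all $c>0$, such that $\limsup_nq_{n,1}=1$ almost surely.
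\end{proposition}

In (b), the agent uses very small weights until a small deviation occurs, and only then uses larger ones. Repeating this turns many small deviations into a large one, while large weights remain rare.

\section{Literature}\label{sec:lit}

The model and the question are those of BFR. Their proof uses the ODE method, in which (ii) is a standard condition \citep[Proposition~4.4]{Benaim99}, and it excludes suboptimal rest points with a weighted sum of log-beliefs. They also study occupation measures for small constant weights. \citet{ENS10} treat correctly specified models, and the case $\bar p\in\mathcal P$ of Theorem~\ref{th:iff} adapts their submartingale argument. \citet{OLL17} bound the cumulative log-loss of the rule, and \citet{Massari26} shows that underreacting traders can drive out Bayesian ones. These last two papers concern cumulative performance, whereas Theorem~\ref{th:bound} bounds the loss in every late period.

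\medskip

In statistics, the rule goes back to \citet{SM78}; see also \citet{Newton02}. \citet{TMG09} prove consistency, \citet{MT09} allow misspecification, \citet{Martin12} obtains rates for finite mixtures, and \citet{DM21} weaken the conditions on likelihood ratios. These four papers allow more general spaces than we do, but they take square-summable weights, for which $\kappa=0$. The use of $\KL(c\|q_n)$ as a Lyapunov function comes from this literature and from the analysis of the deterministic iteration by \citet{CT84}. What we add is the combination of the minimum over $C^*$, inequality \eqref{eq:key}, and the largest-weight argument.

\medskip

Quasi-potentials are due to \citet{FW12}. Large deviations were applied to the almost sure convergence of recursive procedures by \citet{Kor84}, \citet{Leonov86} and \citet{DK89}, and to weights of order $1/\log n$ by \citet{Kushner87}. Our Lemma~\ref{lem:windows} is a weighted form of the functional law of \citet{ER70}; see \citet{Deh91} and \citet{Kifer16}. For an isolated interior rest point, that theory leads one to expect a sublevel set of the quasi-potential. Theorem~\ref{th:limitset} establishes this globally for \eqref{CBay}, where the noise degenerates at the boundary and rest points form continua, and it identifies the surviving face. We do not determine the exact limit set for irregular problems, or for non-monotone weights that violate (ii$^*$).

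\medskip

Finally, \citet{WCK96} give necessary and sufficient conditions for the convergence of stochastic approximation in terms of the realized noise. Condition (ii$^*$) involves only the weights. The quantity $N_k$ is modeled on the tail estimates of \citet{MS90} for weighted sums of random signs.

\section{Proofs}

We write $K$ for finite constants that depend only on the problem and may change between lines. Besides the maximal inequalities for martingales, we use three standard facts.

\begin{itemize}
\item[(F1)] Let $(\xi_i)$ be uniformly bounded martingale differences and $\sigma_n:=\sum_{i\le n}\gamma_i^2$. Almost surely, $\sum_{i\le n}\gamma_i\xi_i=o(\tau_n)$. If $\sigma_n\to\infty$, this sum and $\sum_{i\le n}\gamma_i^2\xi_i$ are also $o(\sigma_n)$. This follows from martingale convergence and Kronecker's lemma, as $\sum_i\gamma_i^2/\tau_i^2$ and $\sum_i\gamma_i^2/\sigma_i^2$ are finite. It also holds for predictable weights.
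\item[(F2)] (L\'evy's Borel--Cantelli lemma.) Let $(\mathcal G_j)$ be a filtration and $F_j\in\mathcal G_j$. Almost surely on $\{\sum_j\PP(F_j\mid\mathcal G_{j-1})=\infty\}$, infinitely many $F_j$ occur.
\item[(F3)] For $\nu\in\Delta(X)$ and $\phi\in\mathbb R^X$,
\[
\langle\phi,\nu\rangle-\log\Es[e^\phi]\le\KL(\nu\|p^*)\le\Es[(\nu/p^*-1)^2].
\]
For probability measures $\PP,\QQ$ and an event $F$, we have $\QQ(F)\log(1/\PP(F))\le\KL(\QQ\|\PP)+\log2$.
\end{itemize}

\subsection{Proof of Theorem \ref{th:bound}(a)}

We first establish the properties of $D$. We then show that $D(q_n)$ keeps returning near zero, and finally bound its rise between returns. Put $D_n:=D(q_n)$, $\bar y(q):=\Es[y(q,\cdot)]$, and
\[
M_n:=\sum_{i\le n}\gamma_i\big[y(q_{i-1},x_i)-\bar y(q_{i-1})\big].
\]
With $h_\theta(q,x):=p_\theta(x)/p_q(x)-1$, the rule reads
\begin{equation}\label{eq:mult}
q_{n,\theta}/q_{n-1,\theta}=1+\gamma_nh_\theta(q_{n-1},x_n)\in[\up,1/\up].
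\end{equation}

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[\emph{(a)}] $0\le V^*-V(q)\le\min\{D(q),-\bar y(q)\}$ for all $q\in\bS$.
\item[\emph{(b)}] $|D_n-D_{n-1}-\gamma_ny(q_{n-1},x_n)|\le K\gamma_n^2$.
\item[\emph{(c)}] If $q^j\to c\in C^*$, then $D(q^j)\to0$. For each $\delta>0$, there is $\rho=\rho(\delta)\in(0,1]$ such that $D(q)\ge\delta$ implies $\Es[e^{y(q,\cdot)}]\le e^{-2\rho}$ and $\bar y(q)\le-2\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $V^*-V(q)=\Es\log(\bar p/p_q)\le\Es[\bar p/p_q]-1=-\bar y(q)$. Let $c\in C^*$ with $\KL(c\|q)<\infty$. By \eqref{eq:KT}, $\Es[B(c,\cdot)]=c$. Hence
\[
0\le\Es\big[\KL(B(c,\cdot)\|B(q,\cdot))\big]=\KL(c\|q)-[V^*-V(q)].
\]

(b) By \eqref{eq:mult} and $p_c=\bar p$, uniformly in $c\in C^*$,
\[
\KL(c\|q_n)-\KL(c\|q_{n-1})=-\sum_\theta c_\theta\log\big(1+\gamma_nh_\theta(q_{n-1},x_n)\big)=\gamma_ny(q_{n-1},x_n)+O(\gamma_n^2).
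\]
The first-order term does not depend on $c$, so the same estimate holds for the minima.

(c) The first claim follows from $D(q^j)\le\KL(c\|q^j)\to0$. Thus the closure of $\{D\ge\delta\}$ is a compact set disjoint from $C^*$. Outside $C^*$, the first inequality in \eqref{eq:key} is strict, because $e^{1-r}<1/r$ for $r\ne1$. Continuity gives $\rho$, and Jensen's inequality gives the bound on $\bar y$.
\end{proof}

\begin{lemma}\label{lem:average}
Suppose that $\gamma_n\to0$. Almost surely, $\liminf_nD_n=0$, and
\[
\sum_{i\le n}\gamma_i|F(q_{i-1})|=o(\tau_n)
\]
for every continuous $F:\bS\to\mathbb R$ that vanishes on $C^*$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:D}, $D_n\ge0$ and (F1) give
\[
\sum_{i\le n}\gamma_i[V^*-V(q_{i-1})]\le D_0+M_n+K\sigma_n=o(\tau_n).
\]
So a subsequence of $(q_n)$ converges to a point of $C^*$, and $D_n\to0$ along it. By compactness, for each $\eps>0$ there is a constant $K_\eps$ with $|F|\le\eps+K_\eps(V^*-V)$. The second claim follows.
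\end{proof}

The first inequality of the theorem is Lemma~\ref{lem:D}(a). For the second, we may assume $\kappa<\infty$, so that $\gamma_n\to0$. Fix $b>\kappa$ and $\delta>0$, and let $\rho=\rho(\delta)$. Define
\[
Z_i:=\begin{cases}y(q_{i-1},x_i)+\rho&\text{if }D_{i-1}\ge\delta,\\-\rho&\text{otherwise.}\end{cases}
\]
Then $Z_i\le2$. By Lemma~\ref{lem:D}(c) and Jensen's inequality,
\begin{equation}\label{eq:super}
\E[e^{tZ_i}\mid\F_{i-1}]\le e^{-\rho t}\qquad\text{for }t\in[0,1].
\end{equation}

Let $E_j$ be the event that there are $m<j\le n$ with $\gamma_j=\max_{m<i\le n}\gamma_i$ and $\sum_{i=m+1}^n\gamma_iZ_i\ge b$. Fix $j$ and put $t_i:=\min\{1,\gamma_i/\gamma_j\}$. Sort the integers $0\le m<j$ into classes by the value of $\ell=\lfloor\sum_{i=m+1}^jt_i\rfloor$. Let $m_\ell$ be the largest member of class $\ell$, when that class is nonempty. These objects are deterministic. If $m$ is in class $\ell$ and $n\ge j$, then
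\[
\sum_{i=m+1}^{m_\ell}t_i<1\qquad\text{and}\qquad\sum_{i=m_\ell+1}^nt_i\ge\ell .
\]
Therefore, on $E_j$ there are $\ell$ and $n$ such that
\[
\sum_{i=m_\ell+1}^nt_i(Z_i+\rho)\ge\frac b{\gamma_j}-2+\rho\ell .
\]
By \eqref{eq:super}, the exponential of the left side is a nonnegative supermartingale in $n\ge m_\ell$ that starts at one. The maximal inequality and a sum over $\ell$ give
\[
\PP(E_j)\le\frac{e^2}{1-e^{-\rho}}\,e^{-b/\gamma_j}.
\]
This is summable. By the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:norise}
\sum_{i=m+1}^n\gamma_iZ_i<b\qquad\text{for all large $m$ and all }n\ge m .
\end{equation}

Consider a large $n$ with $D_n\ge\delta$, and let $m-1$ be the last earlier period with $D_{m-1}<\delta$. By Lemma~\ref{lem:average}, $m$ exists and tends to infinity with $n$. In particular, $K\gamma_i\le\rho$ for $i>m$. By Lemma~\ref{lem:D}(b) and \eqref{eq:norise},
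\[
D_n\le D_m+\sum_{i=m+1}^n\gamma_iZ_i\le\delta+K\gamma_m+b .
\]
Thus $\limsup_nD_n\le\delta+b$. Let $\delta\downarrow0$ and $b\downarrow\kappa$ along sequences. \qed

\subsection{Proof of Proposition \ref{prop:generic}}

We discard three null sets of parameters.
\begin{enumerate}
\item Some $|X|$ or fewer of the vectors $p^*$ and $(p_\theta)_\theta$ are linearly dependent.
\item For some basis $(p_a)_{a\in A}$ of $\mathbb R^X$ and some $\theta\notin A$, with $p_\theta=\sum_a\beta_{\theta a}p_a$, we have $\sum_xp_\theta(x)^2/p^*(x)=\sum_a\beta_{\theta a}\sum_xp_a(x)^2/p^*(x)$. This set is null because, with the other vectors fixed, the left side is a strictly convex quadratic in $p_\theta$ and the right side is linear.
\item For some $\emptyset\ne A\subsetneq A'\subseteq\Theta$ with $|A'|<|X|$, we have $p^*=p_q(1+w)$, where $q\in\Delta(A)$ and $w$ is orthogonal to $(p_\theta)_{\theta\in A'}$. For fixed independent $(p_\theta)_{\theta\in A'}$, these $p^*$ form a polynomial image of a set of dimension $|A|-1+|X|-|A'|\le|X|-2$. So this set is null.
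\end{enumerate}

Suppose that $\bar p=p^*$. Let $q^*$ be a vertex of $C^*$ that minimizes $\sum_\theta c_\theta\chi_\theta$, and let $A$ be its support. As $q^*$ is a vertex, $(p_a)_{a\in A}$ is linearly independent. Its span contains $p^*$, so it is a basis by 1. For $\theta\notin A$ and small $t>0$, the point $q^*+t(\delta_\theta-\sum_a\beta_{\theta a}\delta_a)$ lies in $C^*$. Hence $\chi_\theta\ge\sum_a\beta_{\theta a}\chi_a$, and the inequality is strict by 2. So (R2) holds.

Suppose that $\bar p\ne p^*$. The nonzero vector $w:=p^*/\bar p-1$ is orthogonal to $p_\theta$ for every $\theta$ in $A':=\{\theta:f_\theta=1\}$. By 1, $|A'|<|X|$ and these $p_\theta$ are independent. By \eqref{eq:KT}, any $q^*\in C^*$ has support $A\subseteq A'$, and $A=A'$ by 3. So (R1) holds outside $A$. \qed

\subsection{Proof of Proposition \ref{prop:W}}

Both $D$ and $W$ are infinite on the relative boundary of $\Delta(A)$, so we work in the relative interior.

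\medskip

(a) Along a solution of \eqref{eq:ode}, $\frac d{dt}D(z_t)=\langle y(z_t,\cdot),\nu_t\rangle$. By (F3), \eqref{eq:key} and Lemma~\ref{lem:D}(c),
\begin{equation}\label{eq:cost}
D(z_T)-D(z_0)\le\begin{cases}I(\nu)&\text{always,}\\ I(\nu)-2\rho(\delta)T&\text{if $D(z_t)\ge\delta$ on }[0,T].\end{cases}
\end{equation}
In particular, $W\ge D$.

Next we show that $W(q)\to0$ as $q\to q^*$. The $A\times X$ matrix with columns $B(z,x)$ has rank $|A|$, so it has a right inverse $R(z)$ that is continuous in $z$. Its columns sum to one, so $R(z)$ maps zero-sum vectors to zero-sum vectors. The segment $z_t=q^*+t(q-q^*)$, $t\in[0,1]$, is generated by
\[
\nu_t=p^*+R(z_t)\big[q-q^*-H(z_t,p^*)\big].
\]
Since $H(q^*,p^*)=0$, we have $\nu_t=p^*+O(\|q-q^*\|)$. For $q$ near $q^*$ this is a control, and its cost tends to zero.

For the upper bound, we run the mean dynamics backwards. Let $\dot\zeta=H(\zeta,p^*)$ with $\zeta_0=q$. By \eqref{eq:cost}, $D(\zeta_t)$ decreases to zero. For $z\in\Delta(A)$, put $u:=p_z/\bar p-1$. Since $f_a=1$ on $A$,
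\[
\Es[u]=0,\qquad H\big(z,p^*(1+u)\big)=0,\qquad-\bar y(z)=\Es\Big[\frac{u^2}{1+u}\Big].
\]
For $s\in(0,1]$, let $\nu^z:=p^*(1+(1+s)u)$. Because $H$ is affine in $\nu$, we have $H(z,\nu^z)=-sH(z,p^*)$. Provided $\nu^z\ge0$, this feedback steers $\zeta_T$ to $q$ along $z_t=\zeta_{T-st}$, and
\begin{equation}\label{eq:reverse}
\frac d{dt}D(z_t)=s\,\Es\Big[\frac{u^2}{1+u}\Big].
\end{equation}
Take $s=\up$. As $1+u\in[\up,1/\up]$, we have $\nu^z\ge0$, and \eqref{eq:reverse} is at least $\up^2\Es[u^2]$. By (F3), $\KL(\nu^z\|p^*)\le4\Es[u^2]$. Thus $W(q)\le W(\zeta_T)+4D(q)/\up^2$. Let $T\to\infty$.

\medskip

(b) The reversed path stays in $\{D\le D(q)\}$, where $u\to0$ uniformly as $q\to q^*$. We may therefore take $s=1$. Then $\KL(\nu^z\|p^*)=(2+o(1))\Es[u^2]$, and \eqref{eq:reverse} gives $W(q)\le(2+o(1))D(q)$.

Conversely, fix $\lambda\in(0,2)$. Since $y=u/(1+u)$,
\[
\Es[e^{\lambda y}]=1+(\lambda^2/2-\lambda)\Es[u^2]+O(\Es|u|^3)\le1
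\]
near $q^*$. There, (F3) gives $\lambda\frac d{dt}D(z_t)\le\KL(\nu_t\|p^*)$. Stop any path from $q^*$ to $q$ when $D$ first reaches $D(q)$. This shows that $W(q)\ge\lambda D(q)$ for $q$ near $q^*$. Finally, $2D(q)\sim\sum_a(q_a-q_a^*)^2/q_a^*$.

\medskip

(c) Let $\Lambda_z(\alpha):=\log\Es[e^{\alpha(B(z,\cdot)-z)}]$. The function $B(z,\cdot)-z$ is not identically zero and has mean zero under $p_z$, so it takes both signs. Hence $\Lambda_z$ is strictly convex and tends to infinity in both directions, locally uniformly in $z$. Also $\Lambda_z(0)=0$, and $\Lambda_z'(0)=H(z,p^*)$ has the sign of $q^*-z$. So for $z\neq q^*$ there is a unique nonzero root $\alpha(z)$. It is smooth in $z$ and tends to zero as $z\to q^*$, and $\Lambda_z'(\alpha(z))$ has the sign of $z-q^*$.

By (F3), $\alpha(z_t)\dot z_t\le\KL(\nu_t\|p^*)$, so $W(q)\ge\int_{q^*}^q\alpha$. Equality holds in (F3) for the feedback $\nu=p^*e^{\alpha(z)(B(z,\cdot)-z)}$, under which $\dot z=\Lambda_z'(\alpha(z))$. This feedback steers any $z_0$ strictly between $q^*$ and $q$ to $q$ at cost $\int_{z_0}^q\alpha$. Let $z_0\to q^*$. \qed

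\subsection{Proof of Theorem \ref{th:limitset}}

We first show that candidates outside $A$ are discarded. We then determine which stretches of data recur, and translate them into beliefs. The assumptions of Theorem~\ref{th:limitset} hold throughout this subsection.

Let $\Theta_2$ be the set of $\theta\notin A$ that satisfy (R2). Summing over $x$ shows that $\sum_a\beta_{\theta a}=1$. By \eqref{eq:KT}, each $c\in C^*$ is supported in $A\cup\Theta_2$. Linear independence then gives $q_a^*=c_a+\sum_{\theta\in\Theta_2}c_\theta\beta_{\theta a}$. Hence, for all $c\in C^*$ and $w\in\mathbb R^\Theta$,
\begin{equation}\label{eq:identity}
\sum_\theta c_\theta w_\theta=\sum_{a\in A}q_a^*w_a+\sum_{\theta\in\Theta_2}c_\theta\Big(w_\theta-\sum_{a\in A}\beta_{\theta a}w_a\Big).
\end{equation}

\begin{lemma}\label{lem:extinction}
Almost surely, $q_{n,\theta}\to0$ for all $\theta\notin A$.
\end{lemma}

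\begin{proof}
The function $q\mapsto\Es[h_\theta(q,\cdot)]$ is continuous and equals $f_\theta-1$ on $C^*$. By \eqref{eq:mult}, (F1) and Lemma~\ref{lem:average}, $\log q_{n,\theta}=(f_\theta-1+o(1))\tau_n$. This settles (R1).

For (R2), we use the time scale $\sigma_n$. It diverges, because $\kappa>0$ and $e^{-c/\gamma}\le2\gamma^2/c^2$. Let $F$ be as in Lemma~\ref{lem:average}, and let $\Phi_n:=\sum_{i\le n}\gamma_i|F(q_{i-1})|$. For each $\eps>0$, there is a finite random $K_\eps$ with $\Phi_n\le\eps\tau_n+K_\eps$ for all $n$. The weights are nonincreasing, so summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{i\le n}\gamma_i^2|F(q_{i-1})|=\gamma_n\Phi_n+\sum_{i<n}(\gamma_i-\gamma_{i+1})\Phi_i\le\eps\sigma_n+K_\eps .
\end{equation}

For $\theta\in\Theta_2$, put $G_{n,\theta}:=\log q_{n,\theta}-\sum_a\beta_{\theta a}\log q_{n,a}$. Since $h_\theta=\sum_a\beta_{\theta a}h_a$, the first-order terms cancel:
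\[
G_{n,\theta}-G_{n-1,\theta}=-\frac{\gamma_n^2}2\Big(h_\theta^2-\sum_a\beta_{\theta a}h_a^2\Big)(q_{n-1},x_n)+O(\gamma_n^3).
\]
For every $\theta'\in\Theta$, $\Es[h_{\theta'}(q,\cdot)^2]=\chi_{\theta'}$ on $C^*$. So (F1) and \eqref{eq:abel} yield
\begin{equation}\label{eq:G}
\frac{G_{n,\theta}}{\sigma_n}\longrightarrow-\frac12\Big(\chi_\theta-\sum_a\beta_{\theta a}\chi_a\Big)<0 .
\end{equation}

Some $\beta_{\theta a}$ may be negative, so we still need to show that $\log q_{n,a}=o(\sigma_n)$ for $a\in A$. Consider a large $n$ with $D_n\ge1$, and let $m-1$ be the last earlier period with $D_{m-1}<1$. By Lemma~\ref{lem:average}, $m$ is large. Lemma~\ref{lem:D}(c) then gives $\gamma_i\bar y(q_{i-1})+K\gamma_i^2\le0$ for $m<i\le n$. Hence $D_n\le K+M_n-M_m$, and $D_n=o(\sigma_n)$ by (F1).

Now apply \eqref{eq:identity} with $w=\log q_n$ and with $c$ attaining $D_n$. By \eqref{eq:G}, all $G_{n,\theta}$ are eventually negative. So, for large $n$,
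\[
0\le-\sum_aq_a^*\log q_{n,a}\le-\sum_\theta c_\theta\log q_{n,\theta}\le D_n+\log|\Theta|=o(\sigma_n).
\]
Thus $\log q_{n,a}=o(\sigma_n)$ for each $a\in A$, and \eqref{eq:G} gives $\log q_{n,\theta}\to-\infty$.
\end{proof}

Let $\hat q$ be the piecewise linear path with $\hat q(\tau_n)=q_n$. It is Lipschitz, and its limit set is $\LL$. Put $\mu(t):=\delta_{x_n}$ for $t\in(\tau_{n-1},\tau_n]$. Given $T$, let $\mu^m$ be the control $t\mapsto\mu(\tau_m+t)$ on $[0,T]$. We give the controls on $[0,T]$ the weak$^*$ topology of $L^\infty$. This space is compact and metrized by $d(\nu,\nu'):=\sup_t\|\int_0^t(\nu-\nu')\|$. We use the following tracking property.
\begin{itemize}
\item[(T)] If $m_j\to\infty$ and $(q_{m_j},\mu^{m_j})\to(z_0,\nu)$, then $\hat q(\tau_{m_j}+\cdot)$ converges uniformly on $[0,T]$ to the solution of \eqref{eq:ode} from $z_0$.
\end{itemize}
Indeed, these paths are equi-Lipschitz and satisfy $\hat q'=H(\hat q,\mu)+o(1)$. As $H$ is Lipschitz in $q$ and affine in $\nu$, every subsequential uniform limit solves \eqref{eq:ode}, and the solution is unique.

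\begin{lemma}\label{lem:windows}
Fix $T>0$.
\begin{itemize}
\item[\emph{(a)}] Almost surely, every limit point $\nu$ of $(\mu^m)_m$ satisfies $I(\nu)\le\kappa$.
\item[\emph{(b)}] If $I(\nu)<\kappa$, then $(q^*,\nu)$ is almost surely a limit point of $(q_m,\mu^m)_m$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $m$, let $T_i:=(\tau_{i-1}-\tau_m,\tau_i-\tau_m]\cap[0,T]$ for $i>m$. Each $T_i$ has length at most $\gamma_m$.

\medskip

(a) Assume $\kappa<\infty$. Let $\phi:[0,T]\to\mathbb R^X$ be bounded and measurable, with $\Es[e^{\phi_t}]\le1$ for all $t$. By Jensen's inequality,
\[
\exp\Big(\frac1{\gamma_m}\int_{T_i}\phi_t(x_i)\,dt\Big)\le1+\frac1{\gamma_m}\int_{T_i}\big(e^{\phi_t(x_i)}-1\big)\,dt,
\]
and the right side has mean at most one. Independence and Markov's inequality give
\[
\PP\Big(\int_0^T\langle\phi_t,\mu_t^m\rangle\,dt\ge b\Big)\le e^{-b/\gamma_m},
\]
which is summable for $b>\kappa$. So, almost surely, every limit point $\nu$ satisfies $\int_0^T\langle\phi_t,\nu_t\rangle\,dt\le\kappa$. The set of admissible $\phi$ is separable in $L^1$, so this holds for all $\phi$ simultaneously. Choosing $\phi_t=\log(\eta+(1-\eta)\nu_t/p^*)$ gives $I(\nu)+T\log(1-\eta)\le\kappa$. Let $\eta\to0$.

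\medskip

(b) Fix $\eps>0$ and $I(\nu)<b<b'<\kappa$. Given $m$, let $n$ be the last index with $\tau_n\le\tau_m+T$. For $m<i\le n$, let $\bar\nu_i$ be the average of $\nu$ over $T_i$. Define
\[
F_m:=\Big\{\max_{m<l\le n}\Big\|\sum_{i=m+1}^l\gamma_i(\delta_{x_i}-\bar\nu_i)\Big\|\le\eps\Big\}.
\]
On $F_m$, we have $d(\mu^m,\nu)\le\eps+K\gamma_m$. Under $\QQ$, let $x_{m+1},\dots,x_n$ be independent with laws $\bar\nu_i$. Kolmogorov's inequality gives $\QQ(F_m)\ge1-KT\gamma_m/\eps^2\to1$. By convexity,
\[
\KL(\QQ\|\PP)=\sum_{i=m+1}^n\KL(\bar\nu_i\|p^*)\le I(\nu)/\gamma_n .
\]
By (F3), $\PP(F_m)\ge e^{-b/\gamma_n}$ for large $m$.

Let $m_j$ be the first index with $\tau_{m_j}\ge j(T+1)$. Then $T<\tau_{m_{j+1}}-\tau_{m_j}<T+2$. The event $F_{m_j}$ belongs to $\F_{m_{j+1}}$ and is independent of $\F_{m_j}$. For large $j$, its probability is at least $\pi_j:=\exp(-b/\gamma_{m_{j+1}})$. The sequence $(\pi_j)$ is nonincreasing, and
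\[
(T+2)\sum_{j\ge1}\pi_j\ge\sum_{i>m_2}\gamma_ie^{-b/\gamma_i}=\infty,
\]
because $\gamma e^{-b/\gamma}\ge e^{-b'/\gamma}$ for small $\gamma$.

Call $j$ \emph{good} if $\|q_{m_j}-q^*\|\le\eps$. The point $q^*$ is the only zero of the nonnegative continuous function $V^*-V(q)+\sum_{\theta\notin A}q_\theta$. Compactness and Lemmas~\ref{lem:average} and~\ref{lem:extinction} therefore give $\int_0^t\|\hat q-q^*\|=o(t)$. Since $\hat q$ is Lipschitz, each $j$ that is not good contributes at least a fixed positive amount to this integral over $[\tau_{m_j},\tau_{m_j}+T]$. Hence the good indices have density one, and the $l$-th of them is at most $2l$ for large $l$. By monotonicity, $\sum_{j\text{ good}}\pi_j=\infty$. By (F2), $F_{m_j}$ occurs for infinitely many good $j$. Let $\eps\to0$ along a sequence.
\end{proof}

We now prove the theorem in three steps.

\medskip

\emph{Step 1: $\LL$ contains the closure of $\{W<\kappa\}$.} If $W(q)<\kappa$, Lemma~\ref{lem:windows}(b) and (T) show that $q\in\LL$ almost surely. Apply this to a countable dense subset of $\{W<\kappa\}$, and recall that $\LL$ is closed. If $\kappa=\infty$, the closure is $\Delta(A)$ by Proposition~\ref{prop:W}(a), and Lemma~\ref{lem:extinction} completes the proof. From now on, $\kappa<\infty$.

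\medskip

\emph{Step 2: $\LL\subseteq\{W\le\kappa\}$.} We work on the event where Theorem~\ref{th:bound}(a) and Lemma~\ref{lem:extinction} hold, and Lemma~\ref{lem:windows}(a) holds for all integers $T$. Let $q_{n_j}\to q$. Fix $\delta>0$ and an integer $T>\kappa/\rho(\delta)$. Choose $m_j$ with $\tau_{n_j}-\tau_{m_j}\to T$. Along a subsequence, $(q_{m_j},\mu^{m_j})\to(z_0,\nu)$. Then $z_0\in\Delta(A)$ and $I(\nu)\le\kappa$, and $D(z_0)\le\kappa$ by lower semicontinuity. By (T), $z_T=q$.

If $D(z_t)\ge\delta$ on $[0,T]$, then \eqref{eq:cost} gives $D(q)\le2\kappa-2\rho(\delta)T<0$, which is impossible. So $D(z_t)<\delta$ for some $t$. Concatenating controls gives $W(q)\le W(z_t)+\kappa\le4\delta/\up^2+\kappa$. Let $\delta\to0$.

\medskip

\emph{Step 3: $\{W=\kappa\}$ lies in the closure of $\{W<\kappa\}$.} Let $W(q)=\kappa$ and put $\delta:=D(q)/2\in(0,\infty)$. For $\eta\in(0,1)$, take a control that steers $q^*$ to $q$ at a cost below $\kappa+\eta\delta$. Consider the part of the path after its last visit to $\{D=\delta\}$. By \eqref{eq:cost}, this part costs at least $\delta$ and lasts at most $\kappa/(2\rho(\delta))$. On it, replace $\nu_t$ by $(1-\eta)\nu_t+\eta p^*$. By convexity, the total cost falls below $\kappa$. The bound on the duration does not depend on $\eta$, so Gronwall's inequality shows that the endpoint moves by $O(\eta)$. Let $\eta\to0$. \qed

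\subsection{Proof of Theorem \ref{th:bound}(b)}

Let $X=\Theta=\{0,1\}$, $p_0(1)=p_1(0)=\eta$ and $p^*(1)=r$, with $0<\eta<r<1/2$. The problem is regular, with $A=\Theta$, $\bar p=p^*$ and $q_1^*=(r-\eta)/(1-2\eta)\le r$.

Apply the constant control $\delta_0$ from $q^*$ for a time $T:=\kappa/\log\frac1{1-r}$. It costs $\kappa$, so its endpoint $q$ lies in $\LL$ by Theorem~\ref{th:limitset}. Along the path, the probability $z$ of candidate $1$ decreases, so $p_z(0)\ge1/2$ and $\dot z=z(\eta/p_z(0)-1)\le-(1-2\eta)z$. Thus $p_q(1)\le\eta+re^{-(1-2\eta)T}$. Using $(1-r)\log(1-r)\ge-r$, we obtain
\[
V^*-V(q)=\KL(p^*\|p_q)\ge r\log\frac r{\eta+re^{-(1-2\eta)T}}-r .
\]
As $\eta\to0$, the right side tends to $r(T-1)$, which tends to $\kappa$ as $r\to0$. \qed

\subsection{Proof of Theorem \ref{th:iff}}

\emph{The case $\bar p\in\mathcal P$.} Let $p_\theta=\bar p$ and $v_n:=V^*-V(q_n)$. By concavity of the logarithm,
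\[
\E[\log q_{n,\theta}-\log q_{n-1,\theta}\mid\F_{n-1}]\ge\gamma_nv_{n-1}.
\]
Since $\log q_{n,\theta}\le0$, the series $\sum_n\gamma_nv_{n-1}$ has finite expectation. So it converges almost surely, and $\liminf_nv_n=0$ by (i). As $|v_n-v_{n-1}|\le K\gamma_n$, each passage of $v_n$ from above $2\eps$ to below $\eps$ adds at least $\eps^2/K$ to the series. There are finitely many such passages, so $v_n\to0$.

\medskip

\emph{Sufficiency of \emph{(ii$^*$)}.} If $J_k$ contains a weight of at least $\eps$, then $N_k(\eps)\le1$. So (ii$^*$) implies $\gamma_n\to0$. Put
\[
\xi_i(x):=\mathbf 1\{x_i=x\}-p^*(x),\qquad\omega_k:=\max_{x\in X}\max_{n\in J_k}\Big|\sum_{i\in J_k,\,i\le n}\gamma_i\xi_i(x)\Big| .
\]
We claim that $\omega_k\to0$ almost surely. Fix $\eps>0$. If $J_k$ has total weight below $\eps$, then $\omega_k<\eps$. Otherwise, choose $\lambda>0$ so that $u_i:=\min\{1,\lambda\gamma_i\}$ satisfies $\sum_{J_k}\gamma_iu_i=\eps$. Then $N_k(\eps)\le\sum_{J_k}u_i^2\le\lambda\eps$. Since $\xi_i(x)$ is centered and bounded by one,
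\[
\log\E\big[e^{\pm\lambda\gamma_i\xi_i(x)}\big]\le\min\{\lambda\gamma_i,\lambda^2\gamma_i^2\}=\lambda\gamma_iu_i .
\]
Doob's inequality gives $\PP(\omega_k\ge2\eps)\le2|X|e^{-\lambda\eps}\le2|X|e^{-N_k(\eps)}$. The claim follows from the Borel--Cantelli lemma.

For each $x$, the sequence $y(q_{i-1},x)$ is bounded and has total variation at most $K$ over a block. Summation by parts gives $|M_n-M_m|\le K\omega_k$ whenever $\{m+1,\dots,n\}\subseteq J_k$. For such $m$ and $n$, Lemma~\ref{lem:D}(b) gives
\[
D_n-D_m\le\sum_{i=m+1}^n\gamma_i\bar y(q_{i-1})+e_k,\qquad\text{where }e_k\to0 .
\]
Recall that $\bar y\le0$. Fix $\delta>0$, and let $d_k$ be the value of $D$ at the end of $J_k$. The total weight of $J_k$ tends to one. So, for large $k$, if $D_{i-1}\ge\delta$ for all $i\in J_k$, then $d_k\le d_{k-1}-\rho(\delta)$. Otherwise, $d_k\le\delta+e_k\le2\delta$. Hence $d_k\le2\delta$ eventually. Since $D_n\le d_{k-1}+e_k$ on $J_k$ and $\delta$ is arbitrary, $D_n\to0$.

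\medskip

\emph{Necessity of \emph{(ii$^*$)}.} Suppose that $\bar p\notin\mathcal P$ and that (ii$^*$) fails. Choose $v\in\mathbb R^X$ such that $w_\theta:=\langle v,p_\theta-\bar p\rangle\ne0$ for every $\theta$. Define
\[
\psi(q):=\sum_\theta q_\theta w_\theta,\qquad g(q,x):=\psi(B(q,x))-\psi(q),\qquad\bar g(q):=\Es[g(q,\cdot)].
\]
For $c\in C^*$, we have $\psi(c)=\bar g(c)=0$, while $\sum_xv(x)\bar p(x)g(c,x)=\sum_\theta c_\theta w_\theta^2>0$. So $g(c,\cdot)$ has mean zero and is not identically zero, and its maximum is positive. Let $x^+(q)$ be the first maximizer of $g(q,\cdot)$ in a fixed ordering of $X$. By compactness, there are $b>0$ and a neighborhood $O$ of $C^*$ on which $g(q,x^+(q))-\bar g(q)\ge b$.

Put $U_n:=g(q_{n-1},x_n)-\bar g(q_{n-1})$, so that $\gamma_nU_n=\psi(q_n)-\psi(q_{n-1})-\gamma_n\bar g(q_{n-1})$. On the event $\{\LL\subseteq C^*\}$,
\begin{equation}\label{eq:quiet}
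q_n\in O\text{ eventually},\qquad\gamma_nU_n\to0,\qquad\sum_{n\in J_k}\gamma_nU_n\to0 .
\end{equation}
We show that \eqref{eq:quiet} has probability zero. If the weights are bounded away from zero along a subsequence, then by (F2), $x_n=x^+(q_{n-1})$ infinitely often along it. This contradicts \eqref{eq:quiet}.

Suppose instead that $\gamma_n\to0$, and let $r:=\min_xp^*(x)$. Scaling $u$ shows that $N_k(s\eps)\le s^2N_k(\eps)$ for $s\in(0,1]$. So there is $\eps>0$ with $\sum_ke^{-2N_k(\eps)/r}=\infty$. Let $F_k$ be the event that $q_{n-1}\notin O$ for some $n\in J_k$, or that $\sum_{J_k}\gamma_nU_n\ge b\eps/2$.

If $N_k(\eps)<\infty$, take $u$ attaining it, and condition on the history before $J_k$. Under $\QQ$, draw each $x_n$, $n\in J_k$, from $(1-u_n)p^*+u_n\delta_{x^+(q_{n-1})}$. The chain rule and (F3) give $\KL(\QQ\|\PP)\le N_k(\eps)/r$. Under $\QQ$, the conditional mean of $U_n$ is at least $bu_n$ when $q_{n-1}\in O$. The martingale part of $\sum_{J_k}\gamma_nU_n$ has variance $O(\max_{J_k}\gamma_n)$, which tends to zero. By Chebyshev's inequality, $\QQ(F_k)\ge1/2$ for large $k$, uniformly in the history. By (F3), the conditional $\PP$-probability of $F_k$ is at least $\frac14e^{-2N_k(\eps)/r}$. By (F2), infinitely many $F_k$ occur almost surely, which contradicts \eqref{eq:quiet}. \qed

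\subsection{Proof of Proposition \ref{prop:random}}

(a) Fix rationals $0<b'<b$ and $\delta>0$, and define $Z_i$ as in the proof of Theorem~\ref{th:bound}(a). For $m\ge2$ and $i>m$, the numbers $t_i:=\min\{1,\gamma_i(\log m)/b'\}$ are predictable. By \eqref{eq:super} and the maximal inequality,
\[
\PP\Big(\sup_{n>m}\sum_{i=m+1}^nt_iZ_i\ge\frac b{b'}\log m\Big)\le m^{-b/b'},
\]
which is summable. On the event $\{\limsup_n\gamma_n\log n<b'\}$, we have $t_i=\gamma_i(\log m)/b'$ for all large $m$ and all $i>m$. So \eqref{eq:norise} holds almost surely on that event. The proof of Lemma~\ref{lem:average} and the argument after \eqref{eq:norise} apply there unchanged. They give $\limsup_nD_n\le\delta+b$, and the claim follows.

\medskip

(b) Here $C^*$ is a single interior point $q^*$. Let $\ell(q):=\log(q_1/q_2)$. Choose $x^+$ with $p_1(x^+)>p_2(x^+)$, and put $r:=p^*(x^+)$. By \eqref{eq:mult}, observing $x^+$ with weight $\gamma$ raises $\ell$ by at least $b\gamma$, where $b:=\up\,(p_1(x^+)-p_2(x^+))$.

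A \emph{strategy} chooses weights predictably up to an almost surely finite stopping time. Its \emph{$c$-budget} is the supremum, over interior starting beliefs, of the expected sum of $e^{-c/\gamma_n}$ up to that time. We consider only strategies whose budget is finite for every $c>0$. Fix $c>0$. Call a level $L$ \emph{cheap} if there are strategies with arbitrarily small $c$-budget that stop in $\{\ell\ge L\}$ from every interior belief.

Every $L<\ell(q^*)$ is cheap: use the weights $1/N,1/(N+1),\dots$ with $N$ large, and apply Theorem~\ref{th:bound}(a). Next, if $L$ is cheap, then so is $L+d$, where $d:=bc/(2\log(1/r))$. To see this, reach level $L$ with $c$-budget at most $\eta$, and then use the weight $\gamma=d/(bN)$ for $N$ periods. Stop if all $N$ observations equal $x^+$, and start again otherwise. The number of attempts is geometric with mean $r^{-N}$, so all budgets are finite. Since $e^{-c/\gamma}=r^{2N}$, the $c$-budget is at most $r^{-N}\eta+Nr^N$. This is small if we first take $N$ large and then $\eta$ small.

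Thus every level is cheap, for every $c$. For $j=1,2,\dots$, run in turn a strategy that reaches level $j$ with $(1/j)$-budget at most $2^{-j}$. For any $c>0$, the stages with $j\ge1/c$ have total $c$-budget at most one, and the finitely many others have finite $c$-budget. Almost surely, $\limsup_n\ell(q_n)=\infty$. Since $|\ell(q_n)-\ell(q_{n-1})|\le K\gamma_n$, condition (i) also holds. \qed

\end{document}
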